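\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\target}{f^{\star}}

\title{A Counting Proof of the Error Bounds\\ for Monotone Learning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Hanneke (2016): if a
sample-consistent learning rule has nested error regions from a class of VC
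dimension $d$, then its error rate after $m$ samples is
$O((d+\log(1/\delta))/m)$ with probability at least $1-\delta$. We count the
subsets of the second half of the sample that would be entirely misclassified
if they were withheld from the rule. Linearity of expectation bounds the mean
of this count from below, Sauer's lemma bounds it from above, and the theorem
follows by comparing the two. No earlier generalization bound is used, and the
constant factors improve. The same count gives the companion theorem for
sample compression rules, and the star number bound for arbitrary consistent
learners.
\end{abstract}

\section{Introduction}

A basic problem in learning theory is to determine how quickly the error rate
of a learning rule decreases with the number $m$ of training examples. In the
realizable case, every rule that fits the data using a class of VC dimension
$d$ has error rate at most of order $(d/m)\log(m/d)$, and for some rules the
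logarithm is needed. \citet{hanneke16} showed that it disappears whenever the
rule is \emph{monotone}, meaning that further examples can only shrink the
region on which it errs. That theorem and its method of proof are the basis
for his analyses of the Closure algorithm, of disagreement-based active
learning, and of empirical risk minimization. Our purpose is to prove it by an
elementary count.

\subsection{Notation}

Let $\Z$ be a measurable space, $P$ a probability measure on $\Z$, and
$Z_1,Z_2,\ldots$ independent samples from $P$. Write $[m]=\{1,\ldots,m\}$.
For a finite set $I$ of indices, $Z_I$ is the sequence $(Z_i)_{i\in I}$ in
increasing order of index. A family of sets \emph{shatters} a set $S$ if every
subset of $S$ is the intersection of $S$ with a member of the family. The VC
dimension $\vc(\cdot)$ is the supremum of the sizes of the finite shattered
sets. We take $0^0=1$.

Let $\A$ be a family of measurable subsets of $\Z$. As in \citet{hanneke16},
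maps $\psi_t:\Z^t\to\A$, $t\in\nats$, form a \emph{consistent monotone rule}
if, for all $t$ and all $z_1,z_2,\ldots\in\Z$,
\begin{align*}
\psi_t(z_1,\ldots,z_t)\cap\{z_1,\ldots,z_t\}&=\emptyset
&&\text{(consistency)},\\
\psi_{t+1}(z_1,\ldots,z_{t+1})&\subseteq\psi_t(z_1,\ldots,z_t)
&&\text{(monotonicity)}.
\end{align*}
The set $A_t=\psi_t(Z_{[t]})$ represents the error region after $t$ examples.
It may depend on the order of the examples. We keep the convention of that
work that all events under discussion are measurable. In
Section~\ref{sec:monotone}, it is enough that the relation
$z\in\psi_t(z_1,\ldots,z_t)$ be measurable in $\Z^{t+1}$ for each $t$.

\subsection{Background and Summary of the Results}

Theorem~1 of \citet{hanneke16} states that, for every consistent monotone rule
with $d=\vc(\A)$,
\begin{equation}
\label{eqn:original}
P(A_m)\le\frac{68d+16\ln(4/\delta)}{m}
\ \text{ with probability at least }1-\delta,
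\qquad
\E[P(A_m)]\le\frac{68(d+1)}{m}.
\end{equation}
Its proof develops an idea of \citet{hanneke09}. It extracts from the second
half of the sample the points lying in $A_{\lfloor m/2\rfloor}$, and applies to
them the realizable-case bound of \citet{vapnik74} and \citet{blumer89}, under
the conditional distribution given that region. That bound itself rests on a
ghost sample, a permutation argument, and Sauer's lemma. A Chernoff bound then
controls the number of extracted points, an inductive hypothesis at confidence
$\delta/4$ controls $P(A_{\lfloor m/2\rfloor})$, and a further lemma simplifies
the resulting nested logarithms. \citet{darnstadt15} analyzed the Closure
algorithm by a related argument.

We know of no simpler proof of \eqref{eqn:original} in the literature, although
important special cases have since been treated differently. Following work of
\citet{zhivotovskiy17}, \citet{bousquet20} gave a short proof of the optimal
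bound for \emph{stable} compression schemes, which covers the Closure algorithm
and regions of disagreement \citep[see also][]{hanneke21}. A general consistent
monotone rule, however, comes with no compression set. \citet{rawal26} bound
the overlap of two error regions trained on independent samples. This gives the
rate in \eqref{eqn:original} for permutation-invariant rules, but in general
$A_m$ need not lie in the region trained on the second half alone. Their proof
also takes the realizable-case bound as an input.

Here we prove the single inequality
\begin{equation*}
\E\big[e^{mP(A_m)/3}\big]\le 49^{d},
\end{equation*}
which implies both parts of \eqref{eqn:original} with smaller constants. The
only combinatorial input is Sauer's lemma. The realizable-case bound, the
conditional distribution on the error region, the Chernoff bound, the division
of $\delta$ among several events, and the lemma on logarithms are all
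dispensed with.

Several ingredients are borrowed. Halving the sample and restricting attention
to the earlier error region is the idea of \citet{hanneke09,hanneke16}, and
\citet{zhivotovskiy18} use it to localize the growth function. Counting the
possible sets of misclassified held-out points goes back to \citet{vapnik71},
and is how \citet{auer07} analyze the Closure algorithm. Moments of the error
rate are expressed through held-out points by \citet{zhivotovskiy17} and
\citet{rawal26}; the latter also average an exponential over a binomial count,
as we do. The step we believe to be new in this setting is to sum over withheld
sets of \emph{all sizes at once}. The binomial theorem turns this sum into an
exponential moment at time $m$, and Sauer's lemma bounds it by a moment of the
same form at time $\lfloor m/2\rfloor$.

Section~\ref{sec:monotone} proves the theorem and its variant for compression
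rules. Sections~\ref{sec:closure} and~\ref{sec:erm} recover the main
distribution-free applications in the realizable case. We do not revisit the
data-dependent and distribution-dependent bounds of \citet{hanneke16}, his
lower bounds, or his results on noise.

\section{Bounds for Consistent Monotone Rules}
\label{sec:monotone}

Our main result is the following strengthening of \eqref{eqn:original}.

\begin{theorem}
\label{thm:vc}
For any consistent monotone rule with $d=\vc(\A)<\infty$, any $P$, and any
$m\in\nats$,
\begin{equation}
\label{eqn:mgf}
\E\big[e^{mP(A_m)/3}\big]\le 49^{d}.
\end{equation}
Consequently $\E[P(A_m)]\le 12d/m$, and for any $\delta\in(0,1)$, with
probability at least $1-\delta$,
\begin{equation*}
P(A_m)\le\frac{1}{m}\left(12d+3\ln\frac{1}{\delta}\right).
\end{equation*}
\end{theorem}

We use Sauer's lemma \citep{vapnik71,sauer72} in the following standard weak
form. Its short proof is recalled in Appendix~\ref{app:sauer}.

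\begin{lemma}
\label{lem:sauer}
If a family $\F$ of subsets of an $N$-element set shatters no set of size
$d+1$, then $|\F|\le\lambda^{-d}(1+\lambda)^{N}$ for every $\lambda\in(0,1]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
If $d=0$, then $\A$ has just one member, which is empty by consistency. So
assume $d\ge1$. Write $p_t=P(A_t)$ and $M_t=\E[e^{tp_t/3}]$. Fix $m\ge2$ and
let $k=\lfloor m/2\rfloor$. For each $I\subseteq\{k+1,\ldots,m\}$, let
\begin{equation*}
B_I=\psi_{m-|I|}\big(Z_{[m]\setminus I}\big)
\end{equation*}
be the error region obtained when the points indexed by $I$ are withheld. Let
$\G$ be the family of those $I$ for which $Z_i\in B_I$ for all $i\in I$. We
estimate $\E|\G|$ in two ways.

\emph{Lower bound.} For fixed $I$, the region $B_I$ is a copy of $A_{m-|I|}$
independent of $Z_I$. Hence
$\P(I\in\G)=\E[p_{m-|I|}^{|I|}]\ge\E[p_m^{|I|}]$, by monotonicity. Summing over
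$I$ gives
\begin{equation}
\label{eqn:lower}
\E|\G|\ \ge\ \E\big[(1+p_m)^{m-k}\big]\ \ge\ M_m,
\end{equation}
since $m-k\ge m/2$ and $1+x\ge2^x\ge e^{2x/3}$ on $[0,1]$.

\emph{Upper bound.} Let $T=\{i: k<i\le m,\ Z_i\in A_k\}$. The sequence
$Z_{[m]\setminus I}$ begins with $Z_{[k]}$, so $B_I\subseteq A_k$ by
monotonicity. Thus every $I\in\G$ is a subset of $T$. By consistency, every
$I\in\G$ equals $\{i\in T:Z_i\in B_I\}$, where $B_I\in\A$. So if $\G$ shatters
a set of indices, the corresponding points are distinct and shattered by $\A$.
Lemma~\ref{lem:sauer} with $\lambda=1/6$ therefore gives
\begin{equation}
\label{eqn:count}
|\G|\le 6^d\,(7/6)^{|T|}.
\end{equation}
Given $Z_{[k]}$, each of the $m-k\le k+1$ later indices belongs to $T$
independently with probability $p_k$. Hence, using Jensen's inequality in the
last step,
\begin{equation}
\label{eqn:upper}
\E\big[(7/6)^{|T|}\big]=\E\big[(1+p_k/6)^{m-k}\big]
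\le\tfrac76\,\E\big[e^{kp_k/6}\big]\le\tfrac76\sqrt{M_k}.
\end{equation}

Together, \eqref{eqn:lower}--\eqref{eqn:upper} show that
\begin{equation*}
M_m\le 7^d\sqrt{M_{\lfloor m/2\rfloor}}\qquad\text{for all } m\ge2.
\end{equation*}
Since $M_1\le e^{1/3}\le49^d$, induction gives \eqref{eqn:mgf}. As
$3\ln49<12$, the other two claims follow by Jensen's inequality and Markov's
inequality, respectively.
\end{proof}

The VC dimension entered the recursion only through \eqref{eqn:count}, so
another bound on $|\G|$ can take its place. Following \citet{hanneke16}, a
consistent monotone rule is a \emph{consistent monotone sample compression rule
of size $n$} if it has two further properties. First, each $\psi_t$ is
invariant under permutations of its arguments. Second, there are
permutation-invariant maps $\phi_{t,j}:\Z^j\to\A$ such that every
$(z_1,\ldots,z_t)\in\Z^t$ has a set $J\subseteq[t]$ with $|J|\le n$ and
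$\psi_t(z_1,\ldots,z_t)=\phi_{t,|J|}(z_J)$. Nothing is assumed about $\vc(\A)$,
and the compression need not be stable. For these rules, Theorem~3 of
\citet{hanneke16} gives the bound $(21n+16\ln(3/\delta))/m$ with probability
at least $1-\delta$, and $(21n+34)/m$ in expectation. Since $16\ln3>17$, the
next result implies both.

\begin{theorem}
\label{thm:compression}
For any consistent monotone sample compression rule of size $n\ge0$, any $P$,
and any $m\in\nats$, we have $\E[P(A_m)]\le(15n+17)/m$, and for any
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation*}
P(A_m)\le\frac1m\left(15n+17+3\ln\frac1\delta\right).
\end{equation*}
\end{theorem}

\begin{proof}
Keep the notation of the previous proof, and let $N=|T|$. Consider $I\in\G$
other than $T$, and let $t=|T\setminus I|\in[N]$. By permutation-invariance we
may move $Z_{T\setminus I}$ to the front of $Z_{[m]\setminus I}$, so
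monotonicity gives $B_I\subseteq\psi_t(Z_{T\setminus I})$. With consistency,
this yields
\begin{equation*}
I=\{i\in T:Z_i\in\psi_t(Z_{T\setminus I})\}
 =\{i\in T:Z_i\in\phi_{t,|J|}(Z_J)\}
\end{equation*}
for some $J\subseteq T$ with $|J|\le n$. Given the sample, $I$ is thus
determined by the pair $(t,J)$. Allowing also for $I=T$,
\begin{equation*}
|\G|\le(N+1)\sum_{j\le n}\binom Nj
\le 13\left(\frac{14}{13}\right)^{N}\cdot12^n\left(\frac{13}{12}\right)^{N}
=13\cdot12^n\,(7/6)^{N},
\end{equation*}
where each of the two factors is bounded by the binomial theorem. Now
\eqref{eqn:lower} and \eqref{eqn:upper} give
$M_m\le16\cdot12^n\sqrt{M_{\lfloor m/2\rfloor}}$, and so
$M_m\le(16\cdot12^n)^2$ by induction. Since $6\ln12<15$ and $6\ln16<17$, we
conclude as before.
\end{proof}

\section{Application to Intersection-Closed Classes}
\label{sec:closure}

From now on, $\C$ is a class of classifiers $h:\Z\to\{-1,+1\}$ whose positive
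regions $\{h=+1\}$ have VC dimension $d$, with $1\le d<\infty$. Fix a target
$\target\in\C$. Write $\er(h)=P(h\ne\target)$, and let $V_t$ be the set of
$h\in\C$ that agree with $\target$ on $Z_1,\ldots,Z_t$.

The class is \emph{intersection-closed} if the intersection of any two of its
positive regions is again one. The \emph{Closure algorithm} returns the
classifier $\hat h_t$ with positive region $\bigcap_{h\in V_t}\{h=+1\}$.
Theorem~\ref{thm:vc} recovers the optimal rate for this algorithm, due to
\citet{darnstadt15} and \citet[Theorem~5]{hanneke16}. In this special case,
the constants of \citet{bousquet20} are better than ours.

\begin{corollary}
If $\C$ is intersection-closed, then for any $m\in\nats$ and
$\delta\in(0,1)$, we have $\E[\er(\hat h_m)]\le12d/m$, and
$\er(\hat h_m)\le(12d+3\ln(1/\delta))/m$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Since $\target\in V_t$, the error region of $\hat h_t$ is
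$\{\target=+1\}\setminus\bigcap_{h\in V_t}\{h=+1\}$. It avoids the sample and
shrinks with $t$. On any finite set, the intersection over $V_t$ agrees with an
intersection of finitely many of its terms, so $\hat h_t$ agrees there with a
member of $\C$. Hence the possible error regions form a family of VC dimension
at most $d$, and Theorem~\ref{thm:vc} applies.
\end{proof}

\section{Application to Arbitrary Consistent Learners}
\label{sec:erm}

The \emph{star number} $\s$ of \citet{hanneke15} is the supremum of the
integers $r$ for which there are $z_1,\ldots,z_r\in\Z$ and
$h_0,\ldots,h_r\in\C$ such that, for $i,j\in[r]$, $h_i(z_j)\ne h_0(z_j)$
exactly when $i=j$. A shattered set is such a configuration, so $\s\ge d$. The
\emph{region of disagreement} $\DIS(V_t)$ is the set of points at which some
$h\in V_t$ differs from $\target$.

The regions $\DIS(V_t)$ form a consistent monotone rule, and the family of
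their possible values has VC dimension at most $\s$
\citep[see also][]{hanneke24}. Indeed, if it shatters $\{z_1,\ldots,z_r\}$,
then for each $i$ some member meets this set in $\{z_i\}$ alone. This supplies
an $h_i\in\C$ that differs from $h_0=\target$ at $z_i$ and at no other $z_j$.
When $\s<\infty$, Theorem~\ref{thm:vc} therefore gives
\begin{equation}
\label{eqn:dis}
\E\big[e^{tP(\DIS(V_t))/3}\big]\le49^{\s}\le e^{4\s}
\qquad\text{for all }t\in\nats.
\end{equation}
By Markov's inequality, this implies Theorem~10 of \citet{hanneke16}. Repeating
our count once more gives his Corollary~12, with explicit constants.

\begin{theorem}
Let $m\ge d$, $u=\min\{\s,m\}$, and $\delta\in(0,1)$. With probability at least
$1-\delta$,
\begin{equation*}
\sup_{h\in V_m}\er(h)\le\frac3m\left(d\ln\frac{24eu}{d}+\ln\frac1\delta\right).
\end{equation*}
Moreover, $\E[\sup_{h\in V_m}\er(h)]\le(3d/m)\ln(24eu/d)$.
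\end{theorem}

\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$ and $k=\lfloor m/2\rfloor$. Write
$q_t=\sup_{h\in V_t}\er(h)$, which is nonincreasing in $t$. Let $\G$ consist of
the sets $I\subseteq\{k+1,\ldots,m\}$ of the form
$\{i\in[m]:h(Z_i)\ne\target(Z_i)\}$ with $h\in\C$. Given $Z_{[m]\setminus I}$,
any $h\in\C$ that is correct on these points errs on all of $Z_I$ with
probability $\er(h)^{|I|}$. Taking the supremum over such $h$ and then the
expectation, $\P(I\in\G)\ge\E[q_{m-|I|}^{|I|}]\ge\E[q_m^{|I|}]$. As in
\eqref{eqn:lower}, it follows that $\E|\G|\ge\E[e^{mq_m/3}]$.

Each member of $\G$ is witnessed by some $h\in V_k$, so it is a subset of
$\{i:k<i\le m,\ Z_i\in\DIS(V_k)\}$. Also, $\G$ shatters no $d+1$ indices.
Lemma~\ref{lem:sauer} with $\lambda=d/(24u)$ gives
\begin{equation*}
\E|\G|\le\lambda^{-d}\,\E\Big[\big(1+\lambda P(\DIS(V_k))\big)^{m-k}\Big].
\end{equation*}
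The expectation on the right is at most $e^{\lambda m}$. Since $m-k\le2k$ and
$6\lambda\le1$, Jensen's inequality and \eqref{eqn:dis} also bound it by
$(e^{4\s})^{6\lambda}$. It is therefore at most $e^{24\lambda u}=e^d$. Thus
$\E[e^{mq_m/3}]\le(24eu/d)^d$, and the claims follow from the inequalities of
Markov and Jensen.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sauer}}
\label{app:sauer}

We use the usual induction on $N$, for all $d\ge0$ simultaneously. If $N=0$ or
$d=0$, then $|\F|\le1$ and the bound holds. Otherwise fix an element $x$, and
let
\begin{equation*}
\F'=\{F\setminus\{x\}:F\in\F\},\qquad
\F''=\{F\in\F:x\notin F,\ F\cup\{x\}\in\F\}.
\end{equation*}
Both are families on the remaining $N-1$ elements, and $|\F|=|\F'|+|\F''|$. The
family $\F'$ shatters no set of size $d+1$. The family $\F''$ shatters no set
of size $d$, since $\F$ would shatter that set together with $x$. Hence
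\begin{equation*}
|\F|\le\lambda^{-d}(1+\lambda)^{N-1}+\lambda^{-(d-1)}(1+\lambda)^{N-1}
=\lambda^{-d}(1+\lambda)^N,
\end{equation*}
as required. \qed

\end{document}
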